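# Learning the Nominal Value of Matched Time-varying Parameters: Randomized Probing and Its Cost in Tracking

Claude

*Autonomous unpublished manuscript*

**Abstract.** Congelation of variables writes a time-varying parameter as a nominal constant plus a fluctuation. This paper determines when the nominal constant can be learned exactly while the tracking error vanishes. The plant is controllable, its state is measured without noise, and its uncertainty is matched, with an analytic regressor whose entries are linearly independent. The fluctuation is any bounded Lipschitz signal with zero time average, fixed independently of the controller's random draws. Let $\varepsilon(t)$ decrease to zero at most exponentially. Consider references that have time averages and stay in a compact part of an explicit open dense set. We prove that a controller with bounded input can learn the nominal value almost surely, with tracking error $O(\varepsilon)$, if and only if $\int_0^\infty\varepsilon^\kappa dt=\infty$. The integer $\kappa$ is given by a rank test on the plant. The whole time-varying parameter can be recovered during such tracking if and only if $\kappa=0$, and then exponential convergence is attainable. If the regressor has at least two entries and is bounded away from zero on the reference, no deterministic controller with bounded input and vanishing tracking error learns the nominal value, even under persistent excitation.

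## I. Introduction

For constant parameters, the relation between excitation and learning in adaptive control is well understood. Persistence of excitation (PE) gives parameter convergence [1]. With suitable memory, initial excitation (IE) already makes the tracking and parameter errors decay exponentially [2].

Less is known when the parameters move. Congelation of variables [3] and the sliding-mode-like design of [4] give asymptotic regulation or tracking without identifying the parameters. The estimator of [5] drives the parameter error to a compact set under PE or finite excitation. The recent estimator of [6] is exact under PE for parameters that are affine in time, and gives an ultimate bound when the second derivative is bounded.

Goel and Basu Roy [7] proposed a dual adaptation scheme. They write $W(t)=W^*+\delta_W(t)$ and assign a secondary, IE-based estimator to the nominal part $W^*$. They observe that an accurate nominal estimate would remove the unlearning caused by $\sigma$-modification. Their analysis gives ultimate boundedness of the nominal error, and convergence when $\delta_W=0$. This leaves a basic question: can $W^*$ be learned exactly while the fluctuation persists, and how much tracking accuracy must be given up to do so?

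Our answer uses random probing, for which there are several precedents. The closest is Granichin's estimation of a mean parameter in discrete-time regression with exogenous random regressors [8]. Sign-weighted differences come from simultaneous perturbation [9]. Unbiased estimation of an arbitrary parameter sequence is standard in bandit optimization [10]. Diminishing excitation is known for constant parameters [11], [12]. Here the regressor can be moved only through the plant, with a bounded input and inside a shrinking neighborhood of the reference. These constraints determine the answer.

For the plants of [7], with controllability, an analytic regressor with linearly independent entries, and a zero-mean fluctuation, the contributions are as follows.

- For every bounded reference, a randomized controller achieves global asymptotic tracking with bounded input and learns $W^*$ almost surely. It needs no excitation condition and no bounds on $W$ or $\dot W$ (Theorem 1).
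- For regular references that have averages, as defined in Section IV, learning is compatible with tracking error $O(\varepsilon)$ exactly when $\int_0^\infty\varepsilon^\kappa dt=\infty$. The converse covers all causal randomized controllers with bounded input, and arbitrarily small and slow fluctuations (Theorem 2).
- Randomization is necessary when the reference has averages and the regressor has at least two entries and is bounded away from zero on it (Theorem 3).
- For regular references, $W(t)$ itself can be recovered while tracking at a prescribed rate exactly when $\kappa=0$ (Theorem 4).
- A supervisor restores exponential tracking when the parameter happens to be constant (Theorem 5).

## II. Preliminaries

The symbol $\|\cdot\|$ denotes the Euclidean or Frobenius norm, and $\|X\|_2=(\mathbb E\|X\|^2)^{1/2}$. The derivative in a constant direction $d$ is $\partial_d$. The time average of a signal is $\langle g\rangle=\lim_{t\to\infty}t^{-1}\int_0^tg$, when the limit exists. A *sign* is uniform on $\{-1,1\}$, and all random draws of the proposed controllers are independent. The letter $C$ denotes constants that may change from line to line. They do not depend on time or on the small scales of the construction.

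Besides the Borel–Cantelli lemmas, two standard facts are used.

**(F1)** [13, Ch. 2] Let $X_l$ be independent and centered, and let $0<S_l\uparrow\infty$. If $\sum_l\|X_l\|_2^2/S_l^2<\infty$, then $S_L^{-1}\sum_{l\le L}X_l\to0$ almost surely (a.s.).

**(F2)** (Girsanov, [14, Sec. 3.5]) Let $\beta$ be an $(\mathcal F_t)$-Brownian motion under $\mathbb P$. Let $\eta$ be progressively measurable, with $\int_0^\infty\|\eta\|^2dt$ bounded by a constant. Then $\beta+\int_0^\cdot\eta\,dt$ is an $(\mathcal F_t)$-Brownian motion under a probability $\mathbb Q$ that is equivalent to $\mathbb P$ and agrees with it on $\mathcal F_0$.

## III. System Description

The plant and reference model are those of [7]:
$$\dot x=Ax+B\big(u+W^T(t)\phi(x)\big),\tag{1}$$
$$\dot x_m=A_mx_m+B_mr(t).\tag{2}$$
Here $x\in\mathbb R^n$ is measured, $u\in\mathbb R^{n_u}$, $\phi(x)\in\mathbb R^{n_w}$, and $W(t)\in\mathbb R^{n_w\times n_u}$ is unknown. The matrix $A_m$ is Hurwitz, and $r$ is bounded and piecewise continuous. Hence the closure $X_m$ of $\{x_m(t):t\ge0\}$ is compact. We write
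$$e=x-x_m,\qquad f(t,x)=W^T(t)\phi(x),\qquad y(t)=f(t,x(t)).$$

## IV. Control Objective and Assumptions

**Assumption 1.** The pair $(A,B)$ is known and controllable, $B$ has full column rank, and $A_m=A+BK_x^T$, $B_m=BK_r^T$ for known $K_x,K_r$.

With the bounded signal $u_m=K_x^Tx_m+K_r^Tr$, this gives
$$\dot x_m=Ax_m+Bu_m,\qquad \dot e=Ae+B(u-u_m+y).\tag{3}$$

**Assumption 2.** The regressor $\phi$ is known and real analytic on $\mathbb R^n$, and its entries are linearly independent functions.

**Assumption 3.** $W(t)=W^*+\delta_W(t)$, where $\delta_W$ is bounded and Lipschitz and $\langle\delta_W\rangle=0$.

The zero-mean condition makes $W^*$ unique. Let $\mathcal W$ be the set of all such parameters. Let $\mathcal W_\delta$ be the subset on which $\|W^*\|$, $\|\delta_W\|$ and $\|\dot\delta_W\|$ are at most $\delta$.

### A. Objective

A *controller* is any measurable causal rule that produces $u(t)$ and parameter estimates from $x|_{[0,t]}$ and a random seed $\omega$. It may know the entire reference. For each seed and each bounded Lipschitz $W$, the closed loop is required to have a unique maximal solution, depending measurably on $(\omega,W)$. The parameter $W$ does not depend on $\omega$. A *deterministic* controller uses no seed.

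An *envelope* is a $C^1$ function $\varepsilon:[0,\infty)\to(0,1]$ such that $\varepsilon\to0$ and $-\lambda\varepsilon\le\dot\varepsilon\le0$ for some $\lambda>0$. We put $\varepsilon_l=\varepsilon(l)$.

A controller *tracks at rate $\varepsilon$* on a class of parameters if, for each $W$ in the class, a.s. the solution is global, $u$ is bounded and $e=O(\varepsilon)$. These bounds may depend on $W$, $x(0)$ and $\omega$. It *learns the nominal* if $\hat W^*(t)\to W^*$ a.s. for each $W$ in the class.

The objective is to do both. Positive results below hold for all $x(0)$, and negative results hold for each fixed $x(0)$.

### B. The Learning Index

Let $\mathcal B_1=\operatorname{im}B$ and $\mathcal B_2=\operatorname{im}[B\ \ AB]$. For $j=2k+\iota$ with $k\ge0$ and $\iota\in\{0,1\}$, let $\mathcal D_j$ consist of the products of directional derivatives that contain

- any number of directions from $\mathcal B_1$,
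- at most $\iota$ further directions from $\mathcal B_2$, and
- at most $k$ further arbitrary directions.

The empty product is included. The sets $\mathcal D_j$ increase with $j$. Each is closed under deleting a factor and under adding a factor from $\mathcal B_1$. Define
$$\mathcal S_j(x)=\operatorname{span}\{D\phi(x):D\in\mathcal D_j\},$$
and let $P_j(x)$ be the orthogonal projector onto $\mathcal S_j(x)$.

By analyticity, $w\perp\mathcal S_j(x)$ if and only if $w^TD\phi$ vanishes on $x+\mathcal B_1$ for all $D\in\mathcal D_j$. Therefore
$$P_j(x+Bb)=P_j(x)\quad\text{for all }b\in\mathbb R^{n_u}.\tag{4}$$

By Assumption 2, no function $w^T\phi$ with $w\neq0$ vanishes to infinite order at a point. So for every $x$ some $\mathcal S_j(x)$ equals $\mathbb R^{n_w}$, and this persists near $x$. Since $X_m$ is compact, both of the following integers are finite:
$$\kappa=\min\{j:\mathcal S_j(x)=\mathbb R^{n_w}\text{ for some }x\},$$
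$$\kappa_m=\min\{j:\mathcal S_j(x)=\mathbb R^{n_w}\text{ for all }x\in X_m\}.$$
We call $\kappa$ the *learning index*. It depends only on $(A,B,\phi)$.

Let $\Omega$ be the set where each of $\mathcal S_0,\dots,\mathcal S_\kappa$ has its largest dimension. It is open. It is dense because its complement lies in the zero set of a product of nonzero analytic minors. The projectors $P_0,\dots,P_\kappa$ are smooth on $\Omega$.

The reference is *regular* if $X_m\subset\Omega$, and then $\kappa_m=\kappa$. It *has averages* if $\langle G(x_m)\rangle$ exists for every continuous $G$ on $X_m$. This holds for constant, periodic and almost periodic $r$.

**Remark 1.** The index is easy to compute in common cases.

(a) Let $\phi$ list all monomials of degree at most $q\ge1$. Their span is translation invariant, so $\Omega=\mathbb R^n$. The index is $0$, $2q-1$ or $2q$ according as the controllability index of $(A,B)$ is $1$, $2$ or at least $3$. The upper bounds follow from the definition. For the lower bounds, test the $q$-th power of a linear form vanishing on $\mathcal B_1$ or $\mathcal B_2$.

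(b) Let $\phi_i(x)=\exp(-\|x-c_i\|^2)$, with the vectors $B^Tc_i$ distinct. The entries remain independent on every set $x+\mathcal B_1$. Thus $\kappa=0$ and $\Omega=\mathbb R^n$.

(c) For the pendulum $\dot x_1=x_2$, $\dot x_2=u+W_1+W_2\sin x_1+W_3x_2$, one has $\kappa=1$ and $\Omega=\{\cos x_1\ne0\}$.

## V. Adaptive Controller Design

As in [7], there are two estimators. Here the primary one estimates the lumped uncertainty $y$ and makes the plant follow a random probing path. The secondary one converts samples taken on that path into an estimate of $W^*$. Assumptions 1–3 hold throughout.

### A. Control Input and Primary Estimator

A *probe* is a pair $(p,v)$ with $\dot p=Ap+Bv$ and $v$ piecewise continuous. Sums of probes are probes. Fix an integer $M\ge1$, and choose $K$ so that the eigenvalues of $A_c=A+BK$ have real parts below $-M\lambda$. With $z=e-p$ and $\bar B=(B^TB)^{-1}B^T$, set
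$$u=u_m+v+Kz-\hat y,\tag{5}$$
$$\hat y=\varepsilon^{-M}\big(1+\|\phi(x)\|^2\big)\mu,\qquad \mu=\bar B\Big(z-z(0)-\int_0^tA_cz\Big).\tag{6}$$
This is a high-gain disturbance observer with the nonlinear damping of [15].

**Lemma 1.** If $p$ and $v$ are bounded, then the solution is global, $x$ and $u$ are bounded, and
$$\|z\|+\|\hat y-y\|+\|\hat y-f(t,x_m+p)\|\le C\varepsilon^M.\tag{7}$$
The constant depends on the probe only through its bounds.

*Proof.* Put $G=\varepsilon^{-M}(1+\|\phi(x)\|^2)$. From (3), (5) and (6),
$$\dot\mu=y-G\mu,\qquad \tfrac{d}{dt}(z-B\mu)=A_c(z-B\mu)+A_cB\mu.\tag{8}$$
The first equation gives $\frac d{dt}\|\mu\|\le(1+\|\phi\|^2)(\sup\|W\|-\|\mu\|)$. So $\mu$ is bounded. By the second equation $z$ and $x$ are bounded, and the solution is global.

If $g\ge0$ satisfies $\dot g\le C-\varepsilon^{-M}g$, then $g=O(\varepsilon^M)$. Indeed, $g_1=\varepsilon^{-M}g$ satisfies $\dot g_1\le\varepsilon^{-M}(C-g_1/2)$ as soon as $\varepsilon^{-M}\ge2M\lambda$.

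Applying this to $\|\mu\|$ gives $\mu=O(\varepsilon^M)$. Since $\varepsilon(t')\le\exp(\lambda(t-t'))\varepsilon(t)$ for $t'\le t$, equation (8) gives $z=O(\varepsilon^M)$. It follows that $\hat y$, $u$, $\dot x$, $\dot y$ and $\dot G/G$ are bounded. Finally,
$$\tfrac d{dt}(\hat y-y)=-G(\hat y-y)+(\dot G/G)\hat y-\dot y,$$
so the same comparison gives $\hat y-y=O(\varepsilon^M)$. The last term of (7) is bounded using $x=x_m+p+z$. ∎

### B. Secondary Parameter Estimator $\hat W^*(t)$

#### 1) Pulses

Write $\pi(s)=\det(sI-A)$ and $\operatorname{adj}(sI-A)=\sum_{i=1}^nQ_is^{n-i}$. Then $Q_1=I$ and, if $n\ge2$, $Q_2=A-\operatorname{Tr}(A)I$. For a smooth scalar $\psi$ and $b\in\mathbb R^{n_u}$, the pair
$$p=\sum_{i=1}^nQ_iBb\,\psi^{(n-i)},\qquad v=b\,\pi(d/dt)\psi$$
is a probe, because $(sI-A)\operatorname{adj}(sI-A)=\pi(s)I$.

For $i\in\{1,2\}$ with $i\le n$, fix a smooth $\psi_i$ supported in $[-1,1]$ and equal to $t^{n-i}/(n-i)!$ near $0$. For $0<h\le1$, the choice $\psi(t)=h^n\psi_i((t-\tau)/h)$ gives a *pulse of type $i$*. It vanishes outside $(\tau-h,\tau+h)$ and satisfies
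$$p(\tau)=h^iQ_iBb,\qquad\|p\|\le Ch,\qquad\|v\|\le C.\tag{9}$$
If $n=1$, then $\kappa_m=0$ and type 2 is never used.

#### 2) First-layer Probing

An *experiment* consists of a random probe and a random linear combination $L[\cdot]$ of finitely many samples of a signal. Neither depends on $W$. Its *gain* is the sum of the norms of the coefficients of $L$.

The first layer measures derivatives along $\mathcal B_1$, of any order, with arbitrarily small probes.

**Lemma 2.** Let $D\in\mathcal D_0$. There is an integer $M_D$ with the following property. For each $\rho\in(0,1]$ and $\tau\ge\rho$ there is an experiment, with probe and samples confined to $[\tau-\rho,\tau+\rho]$, such that $\|p\|+\|v\|\le C\rho$, the gain is at most $C\rho^{-M_D}$, and
$$\big\|L[f(\cdot,\xi+p)]-Df(\tau,\xi(\tau))\big\|_2\le C_R\,\rho\tag{10}$$
for every deterministic Lipschitz path $\xi$ with $\|\xi\|,\|\dot\xi\|\le R$.

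*Proof.* We use induction on the number of factors of $D$. For the empty product, take $p=0$ and sample at $\tau$.

Let $D=\partial_{Bb}D'$ and $g=D'f$. Put $N=\lceil\rho^{-4}\rceil$ and $h=\rho/(2N)$. Divide the window into $N$ cells of length $4h$, with centers $\tau_i$. In cell $i$, draw a sign $s_i$ and apply $s_i\rho$ times the type 1 pulse at $\tau_i$.

Add two independent experiments for $D'$, of half-width $\rho'=\rho^2h/2$, at $\tau_i$ and at $\tau_i-h$. Their windows lie in the cell and do not overlap. Call their outputs $L_i^+$ and $L_i^-$, and define
$$L=\frac1N\sum_{i=1}^N\frac{s_i(L_i^+-L_i^-)}{\rho h}.$$

Condition on the signs $s_i$. The induction hypothesis applies to $\xi$ plus the pulses, with $R+C$ in place of $R$. Up to an error of $\|\cdot\|_2$-norm $O(\rho^2h)$, the difference $L_i^+-L_i^-$ therefore equals
$$g\big(\tau_i,\xi(\tau_i)+s_i\rho hBb\big)-g\big(\tau_i-h,\xi(\tau_i-h)\big).$$
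By Taylor's formula and the Lipschitz continuity of $W$ and $\xi$, this is
$$s_i\rho h\,Df(\tau,\xi(\tau))+\Delta_i+O(\rho^2h),$$
where
$$\Delta_i=g(\tau_i,\xi(\tau_i))-g(\tau_i-h,\xi(\tau_i-h))=O(h).\tag{11}$$

The $\Delta_i$ are deterministic. Independence of the signs gives
$$\Big\|\frac1N\sum_i\frac{s_i\Delta_i}{\rho h}\Big\|_2\le\frac{C_R}{\rho\sqrt N}\le C_R\,\rho,$$
which proves (10). The probe bound follows from (9) and the induction hypothesis. The gain is polynomial in $1/\rho$, since $h\ge\rho^5/4$ and $\rho'\ge\rho^7/8$. ∎

#### 3) Second-layer Probing

Write $\kappa_m=2k+\iota_0$ with $\iota_0\in\{0,1\}$. For $\vartheta\in[0,1]$, consider the operators
$$D(\vartheta)=\partial_{d_1(\vartheta)}\cdots\partial_{d_q(\vartheta)}\,(\partial_{Q_2Bb})^{\iota}\,D',\tag{12}$$
where $q\le k$, $0\le\iota\le\iota_0$, $D'\in\mathcal D_0$, and each $d_i(\vartheta)$ is a fixed column of $\exp(A\vartheta)$.

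The columns form a basis, and $\mathcal B_2=\mathcal B_1+Q_2\mathcal B_1$. So for each $\vartheta$, the vectors $D(\vartheta)\phi(x)$ span $\mathcal S_{\kappa_m}(x)$. By compactness, finitely many operators $D_1,\dots,D_{N_D}$ of the form (12) make $\Psi=[D_1\phi\ \cdots\ D_{N_D}\phi]$ of full row rank on $[0,1]\times X_m$. With the bounded functions $\gamma_\alpha=(\Psi\Psi^T)^{-1}D_\alpha\phi$, we have on this set
$$W(t)=\sum_{\alpha=1}^{N_D}\gamma_\alpha(\vartheta,x)\big(D_\alpha(\vartheta)f(t,x)\big)^T.\tag{13}$$

For an integer $l\ge1$, *experiment $l$* is defined in four steps.

1. Draw $\alpha$ uniformly from $\{1,\dots,N_D\}$, and write $D_\alpha$ as in (12). Draw signs $\sigma_1,\dots,\sigma_q$.
2. On $[l,l+1]$ apply the slow probe $p_s(t)=\varepsilon_l\sum_{i=1}^q\sigma_id_i(t-l)$, which solves $\dot p_s=Ap_s$. By controllability, extend it to a probe supported in $[l-\frac12,l+\frac32]$ with state and input $O(\varepsilon_l)$.
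3. Put $N=\lceil1/\varepsilon_l\rceil$, $h=1/(4N)$ and $\rho=\varepsilon_l^{k+1}h^2$. Divide $[l,l+1]$ into $N$ equal cells with centers $\tau_i$. At each $\tau_i$, run the experiment of Lemma 2 for $D'$ with half-width $\rho$, obtaining $L_i^+$.
4. If $\iota=0$, set $U_i=L_i^+$. If $\iota=1$, draw a sign $s_i$ and add $s_i$ times the type 2 pulse of half-width $h$ at $\tau_i$. Run another experiment as in step 3 at $\tau_i-h$, obtaining $L_i^-$, and set $U_i=s_i(L_i^+-L_i^-)/h^2$.

The output is
$$\frac{N_D\,\sigma_1\cdots\sigma_q}{\varepsilon_l^{\,q}}\cdot\frac1N\sum_{i=1}^N\gamma_\alpha\big(\tau_i-l,x_m(\tau_i)\big)U_i^T.\tag{14}$$

The total probe $(p_l,v_l)$ of this experiment satisfies $\|p_l\|\le C\varepsilon_l$ and $\|v_l\|\le C$. The gain is at most $C\varepsilon_l^{-M'}$, for an integer $M'$ independent of $l$ and $W$. Let $Y_l$ be the value of (14) when the sampled signal is $f(\cdot,x_m+p_l)$.

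**Lemma 3.** One has
$$\Big\|\mathbb EY_l-\int_l^{l+1}W\Big\|\le C\varepsilon_l,\qquad\|Y_l\|_2^2\le C\varepsilon_l^{-\kappa_m}.$$

*Proof.* Put $g=D'f$ and $\xi=x_m+p_s$. Condition on $\alpha$, the $\sigma_i$ and the $s_i$, and apply (10). Replacing each $L_i^\pm$ by the value of $g$ that it estimates changes $Y_l$ by at most $C\rho/(h^2\varepsilon_l^q)\le C\varepsilon_l$ in $\|\cdot\|_2$.

After this replacement, $U_i=g(\tau_i,\xi(\tau_i))$ if $\iota=0$. If $\iota=1$,
$$U_i=\frac{s_i}{h^2}\Big[g\big(\tau_i,\xi(\tau_i)+s_ih^2Q_2Bb\big)-g\big(\tau_i-h,\xi(\tau_i-h)\big)\Big].\tag{15}$$
The second term in (15) contributes nothing to the mean, because $s_i$ is independent of $\alpha$ and the slow signs.

For a sign $s$, a smooth $G$ and $a>0$,
$$a^{-1}\mathbb E\big[sG(x+sad)\big]=\tfrac12\int_{-1}^1\partial_dG(x+\theta ad)\,d\theta.$$
Apply this identity to each of $\sigma_1,\dots,\sigma_q$, and to $s_i$ if present. Given $\alpha$, the mean of $\sigma_1\cdots\sigma_q\varepsilon_l^{-q}U_i$ is then an average of $D_\alpha(\tau_i-l)f(\tau_i,\cdot)$ over points within $C\varepsilon_l$ of $x_m(\tau_i)$. Averaging over $\alpha$ and using (13) yields
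$$\mathbb EY_l=\frac1N\sum_iW(\tau_i)+O(\varepsilon_l)=\int_l^{l+1}W+O(\varepsilon_l).$$

For the second moment, the $U_i$ are bounded if $\iota=0$. If $\iota=1$, then $U_i=O(1)+s_i\Delta_i/h^2$, with $\Delta_i$ as in (11). These $\Delta_i$ depend only on $\alpha$ and the slow signs. The average over $i$ in (14) thus has conditional second moment at most $C(1+1/(Nh^2))\le C/\varepsilon_l$.

In both cases, the second moment of (14) given $\alpha$ is at most $C\varepsilon_l^{-2q-\iota}\le C\varepsilon_l^{-\kappa_m}$. ∎

#### 4) Update Law

Adjacent experiments would overlap, so they are scheduled at random. Draw fair bits $J_0,J_1,\dots\in\{0,1\}$ and put $a_l=J_l(1-J_{l-1})$. Then $\mathbb Ea_l=\frac14$ and $a_la_{l+1}=0$.

Use (5)–(6) with $M=M'+1$ and $(p,v)=\sum_{l\ge1}a_l(p_l,v_l)$. When $a_l=1$, let $\hat Y_l$ be the value of (14) computed from the available signal $\hat y$. Otherwise let $\hat Y_l=0$. Set $\hat W^*=0$ on $[0,2)$. For $t\in[L+1,L+2)$ with $L\ge1$, set
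$$\hat W^*(t)=\frac4{S_L}\sum_{l=1}^Lw_l\hat Y_l,\qquad w_l=\varepsilon_l^{\kappa_m},\qquad S_L=\sum_{l=1}^Lw_l.\tag{16}$$

## VI. Stability Analysis and Fundamental Limits

### A. Convergence of $e(t)$ and $\hat W^*(t)$

**Theorem 1.** Let Assumptions 1–3 hold, and let $\varepsilon$ be an envelope with $\int_0^\infty\varepsilon^{\kappa_m}dt=\infty$. Then the controller (5), (6), (16) tracks at rate $\varepsilon$ and learns the nominal on $\mathcal W$. The bounds on $u$ and $e$ hold for every seed.

*Proof.* The active probes do not overlap. Hence $v$ is bounded and $p=O(\varepsilon)$, uniformly in the seed. By Lemma 1, $u$ is bounded and $e=p+z=O(\varepsilon)$.

When $a_l=1$, we have $p=p_l$ on $[l,l+1]$. So (7) and the gain bound give $\|\hat Y_l-a_lY_l\|\le C\varepsilon_l$ for all $l$.

Put $X_l=4a_lY_l$. By Lemma 3,
$$\mathbb EX_l=\int_l^{l+1}W+O(\varepsilon_l),\qquad\|X_l\|_2^2\le C/w_l.$$
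The hypothesis gives $S_L\to\infty$. Moreover,
$$\sum_l\frac{w_l^2\|X_l\|_2^2}{S_l^2}\le C\sum_l\frac{w_l}{S_l^2}<\infty,$$
because $w_l/S_l^2\le1/S_{l-1}-1/S_l$ for $l\ge2$. The $X_l$ with even index are independent, and so are those with odd index. Applying (F1) to each family gives
$$S_L^{-1}\sum_{l\le L}w_l(X_l-\mathbb EX_l)\to0\quad\text{a.s.}$$
The weighted mean of the $O(\varepsilon_l)$ terms also tends to zero.

It remains to treat the fluctuation. Let $F_l=\int_1^{l+1}\delta_W$, so that $F_l=o(l)$. Summation by parts gives
$$\sum_{l\le L}w_l\int_l^{l+1}\delta_W=w_LF_L+\sum_{l<L}(w_l-w_{l+1})F_l.$$
The coefficients on the right are nonnegative, and replacing $F_l$ by $l$ turns that side into $S_L$. The sum is therefore $o(S_L)$, and $\hat W^*\to W^*$ a.s. ∎

**Remark 2.** The envelope $(1+t)^{-1/\max(1,\kappa_m)}$ always qualifies. Exact nominal learning with asymptotic tracking is thus possible for every bounded reference. The construction uses exact state measurements and unbounded bandwidth, and no robustness to measurement noise is claimed.

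### B. Necessity of the Integral Condition

**Theorem 2.** Let Assumptions 1–3 hold, and let the reference be regular and have averages. For every envelope $\varepsilon$ and every $\delta>0$, the following are equivalent.

(i) Some controller tracks at rate $\varepsilon$ and learns the nominal on $\mathcal W$.

(ii) Some controller tracks at rate $\varepsilon$ and learns the nominal on $\mathcal W_\delta$.

(iii) $\displaystyle\int_0^\infty\varepsilon(t)^\kappa\,dt=\infty$.

The model has no noise, so a change of $W^*$ must be hidden by the fluctuation itself, within hard bounds on its size and rate. The next lemma constructs such a fluctuation. It is a closed-loop analogue of Shepp's result that noise with finite Fisher information hides square-summable shifts [16].

In all impossibility proofs, only the first column of $W$ is nonzero, and we identify $W$ with that column.

**Lemma 4.** Let $\kappa\ge1$, let the reference be regular, and let a controller track at rate $\varepsilon$ on $\mathcal W_\delta$. Let $E$ be a union of intervals $[l,l+1]$, over a set of integers for which $\sum_l\varepsilon_l^\kappa<\infty$. Let $\chi$ be a $C^2$ function vanishing outside $E$, with $\chi,\dot\chi,\ddot\chi$ bounded. Let $w\in\mathbb R^{n_w}$, and suppose that
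$$V(t)=\chi(t)\big(I-P_{\kappa-1}(x_m(t))\big)w$$
has a time average.

Then there are $\theta>0$, equivalent probabilities $\mathbb P$ and $\mathbb Q$, a seed $\omega$ with its prescribed law under both, and random parameters $W^0,W^1$ such that:

(a) Under $\mathbb P$, $W^0$ is independent of $\omega$, and a.s. lies in $\mathcal W_\delta$ with nominal value $0$.

(b) Under $\mathbb Q$, $W^1$ is independent of $\omega$, and a.s. lies in $\mathcal W_\delta$ with nominal value $\theta\langle V\rangle$.

(c) With positive probability, $W^0$ and $W^1$ produce the same state trajectory for all time, and $W^1-W^0-\theta V\to0$.

*Proof.* Put $k=\lceil\kappa/2\rceil$.

*Step 1: the visible part of $V$.* Choose $r_0\in(0,1]$ so that the closed $r_0$-neighborhood of $X_m$ lies in $\Omega$. For $\xi\in\Omega$ and $\xi+e\in\Omega$, define
$$H(\xi,e)=P_0(\xi+e)\big(I-P_{\kappa-1}(\xi)\big)w.$$
We claim that
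$$D_eH(\xi,0)=0\qquad\text{for all }D\in\mathcal D_{\kappa-1},\ \xi\in\Omega,\tag{17}$$
where $D_e$ means that $D$ acts on $e$.

Near $\xi$, write $P_0=\Phi(\Phi^T\Phi)^{-1}\Phi^T$, where the columns of $\Phi$ have the form $D'\phi$ with $D'\in\mathcal D_0$. By the Leibniz rule, each term of $D_eH(\xi,0)$ ends with a factor $(D''\Phi(\xi))^T(I-P_{\kappa-1}(\xi))w$, where $D''$ is a subproduct of $D$. The columns of $D''\Phi(\xi)$ lie in $\mathcal S_{\kappa-1}(\xi)$, so this factor is zero. This proves (17).

By (17), $H$ vanishes to order at least $k$ at $e=0$, for every $\xi$. With subscripts denoting Jacobians, the same is then true of
$$H^1=H_\xi A\xi+H_eAe.$$
By (4), $H_\xi B=H_eB=0$, and hence $H^1_eB=H_eAB$. Along (3), with $\xi=x_m$, we obtain
$$\dot H=H^1,\qquad\ddot H=H^1_\xi\dot x_m+H^1_eAe+H_eAB\,(u-u_m+y).$$
The first two terms of $\ddot H$ are $O(\|e\|^k)$. The matrix $H_eAB$ is always $O(\|e\|^{k-1})$. If $\kappa$ is even, it is $O(\|e\|^k)$, because (17) then permits one additional direction from $\mathcal B_2$. Thus, while $\|e\|\le r_0$ and $u,y$ obey fixed bounds,
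$$\|H\|+\|\dot H\|\le C\|e\|^k,\qquad\|\ddot H\|\le C\|e\|^{\kappa-k}.\tag{18}$$

*Step 2: a bounded mask.* Let $\nu=\varepsilon^{\kappa-2k}\ge1$. Independently of $\omega$, let $Z$ have $n_w$ independent components in $(-\pi/2,\pi/2)$ satisfying
$$dZ_i=-4\nu\tan Z_i\,dt+\sqrt\nu\,d\beta_i.\tag{19}$$
Here $\beta$ is a Brownian motion, and $Z_i(0)$ has density proportional to $\cos^8$.

In the clock $\int_0^t\nu$, each component is a stationary diffusion with that density. Its scale density $\cos^{-8}$ is not integrable at either endpoint, so it never reaches them [14, Sec. 5.5]. In particular, (19) has a unique global strong solution.

In the same clock, Itô's formula shows that $\tan Z_i$ has drift $-3\tan Z_i\sec^2Z_i$ and diffusion coefficient $\sec^2Z_i$. Both are square integrable under the stationary density. By Doob's inequality, the supremum of $\sec^2Z_i$ over a unit clock interval has finite mean. The interval $[l,l+1]$ has clock length between $1$ and $C\nu(l)$, so
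$$\mathbb E\sup_{[l,l+1]}\varepsilon^{2k}\sec^2Z_i\le C\varepsilon_l^\kappa.$$
Sum this over the intervals of $E$. Since also $\mathbb E\sec^4Z_i<\infty$, we find that a.s.
$$\sup_E\ \varepsilon^k\sec Z_i<\infty,\qquad\int_E\varepsilon^\kappa\sec^4Z_i\,dt<\infty.\tag{20}$$

Two solutions of (19) with the same noise approach each other at exponential rate at least $4$. A solution started at zero has zero mean by symmetry. Hence $|\mathbb EZ_i(t)Z_i(t')|\le C\exp(-4|t-t'|)$, and $\int_0^tZ_i$ has variance $O(t)$. Chebyshev's inequality and Borel–Cantelli at the times $t=l^2$, together with boundedness of $Z$, give $\langle Z\rangle=0$ a.s.

Define
$$\dot W^0=-W^0+a_0Z,\qquad W^0(0)=0,\tag{21}$$
with $a_0>0$ so small that $\|W^0\|,\|\dot W^0\|\le\delta/2$. Integrating (21) gives $\langle W^0\rangle=0$. This proves (a).

*Step 3: shifting the mask.* Let $(x,u)$ be the closed-loop response to $W^0$. By causality and uniqueness, it is adapted to the usual augmented filtration generated by $\omega$, $Z(0)$ and $\beta$. By Fubini's theorem, a.s. $u$ is bounded and $e=O(\varepsilon)$.

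Consider the running essential suprema of $\|u\|$ and $\|e\|/\varepsilon$, and the quantities in (20) restricted to $[0,t]$. Let $\tau$ be the infimum of the times at which one of them exceeds $R$. Fix $R$ so large that $\mathbb P(\tau=\infty)>0$, and then fix $T$ with $R\varepsilon(T)\le r_0$.

Let $\chi_T$ be a smooth step, equal to $0$ before $T$ and to $1$ after $T+1$. Put $c=0$ before $T$, and $c=\chi_T\chi H(x_m,e)$ for $T\le t<\tau$. Since $P_0(x)\phi(x)=\phi(x)$, for $t<\tau$ we have
$$c^T\phi(x)=\chi_TV^T\phi(x).\tag{22}$$
By (18), for almost all $t<\tau$,
$$\|c\|+\|\dot c\|\le C\mathbf 1_E\varepsilon^k,\qquad\|\ddot c\|\le C\mathbf 1_E\varepsilon^{\kappa-k}.\tag{23}$$

Set $Z'=Z-(\theta/a_0)(c+\dot c)$. Before $\tau$ we have $\mathbf 1_E\varepsilon^k\le R\cos Z_i$. So for a small deterministic $\theta>0$,
$$|Z_i'-Z_i|\le\tfrac12\cos Z_i.$$
It follows that $Z_i'\in(-\pi/2,\pi/2)$ and $|\tan Z_i'-\tan Z_i|\le4\sec^2Z_i\,|Z_i'-Z_i|$.

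Define $\eta=0$ for $t\ge\tau$. For $t<\tau$, define
$$\eta_i=4\sqrt\nu\,(\tan Z_i'-\tan Z_i)-\frac{\theta(\dot c_i+\ddot c_i)}{a_0\sqrt\nu}.$$
Substitution shows that, before $\tau$, $Z'$ solves (19) with $\beta'=\beta+\int_0^\cdot\eta\,dt$ in place of $\beta$. Also $Z'(0)=Z(0)$.

The choice of $\nu$ balances the two terms of $\eta_i$. By (23), for almost all $t<\tau$,
$$\eta_i^2\le C\mathbf 1_E\big(\nu\varepsilon^{2k}\sec^4Z_i+\nu^{-1}\varepsilon^{2\kappa-2k}\big)\le C\mathbf 1_E\,\varepsilon^\kappa\sec^4Z_i.$$
By the definition of $\tau$, the integral $\int_0^\infty\|\eta\|^2dt$ is bounded by a constant.

*Step 4: change of measure.* Let $\mathbb Q$ be given by (F2). Let $Z''$ be the global strong solution of (19) driven by $\beta'$ and started at $Z(0)$. Let $\check W$ be the response of (21) to $Z''$, and put
$$W^1=\check W+\theta\chi_TV.$$
The pair $(\omega,\check W)$ has the same law under $\mathbb Q$ as $(\omega,W^0)$ has under $\mathbb P$. The signal $V$ is bounded and Lipschitz, so (b) holds provided $\theta$ was chosen small enough.

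On $\{\tau=\infty\}$, the processes $Z''$ and $Z'$ solve the same integral equation with the same additive noise. Hence $Z''=Z'$ and $\check W=W^0-\theta c$. By (22), $(W^1)^T\phi(x)=(W^0)^T\phi(x)$ for all time. So $x$ also solves the closed loop for $W^1$ with the same seed, and by uniqueness it is that solution. Finally,
$$W^1-W^0=\theta(\chi_TV-c),$$
and $c\to0$ by (23). This proves (c). ∎

*Proof of Theorem 2.* Since $\kappa_m=\kappa$, Theorem 1 shows that (iii) implies (i). Clearly (i) implies (ii).

Suppose that (ii) holds and (iii) fails. Then $\kappa\ge1$ and $\sum_l\varepsilon_l^\kappa<\infty$. The matrix $\langle I-P_{\kappa-1}(x_m)\rangle$ exists and has trace at least $1$. So we can apply Lemma 4 with $E=[0,\infty)$, $\chi=1$ and a vector $w$ for which $\langle V\rangle\ne0$.

By (a) and Fubini's theorem, the estimate produced under $W^0$ tends to $0$, $\mathbb P$-a.s. By (b), the estimate produced under $W^1$ tends to $\theta\langle V\rangle$, $\mathbb Q$-a.s. and hence $\mathbb P$-a.s. By (c), the two estimates coincide for all time with positive probability. This is a contradiction. ∎

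**Remark 3.** Consider the pendulum of Remark 1(c) on a regular periodic reference. Its nominal parameters can be learned with $e=O(1/t)$, but not with $e=O(t^{-1-a})$ for any $a>0$. This remains true if the reference makes the regressor PE. In general, under the hypotheses of Theorem 2, a prescribed exponential tracking rate is compatible with nominal learning only when $\kappa=0$.

### C. Necessity of Randomization

**Theorem 3.** Let Assumptions 1–3 hold with $n_w\ge2$. Suppose that the reference has averages and that $\phi\ne0$ on $X_m$. Then, for every $\delta>0$, no deterministic controller achieves bounded $u$, $e\to0$ and $\hat W^*\to W^*$ for all $W\in\mathcal W_\delta$.

*Proof.* Suppose that one does, and let $x$ be its response to $W=0$. Then $x$ is bounded and Lipschitz, and $\|\phi(x(t))\|$ is bounded away from zero after some time $T$. Define
$$\Pi(x)=I-\frac{\phi(x)\phi^T(x)}{\|\phi(x)\|^2},\qquad V(t)=\chi_T(t)\Pi(x(t))w,$$
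with $\chi_T$ as above and $V=0$ before $T$.

The signal $V$ is bounded and Lipschitz. Since $e\to0$, its average is $\langle\Pi(x_m)\rangle w$. This matrix has trace $n_w-1>0$, so $w$ can be chosen with $\langle V\rangle\ne0$.

For small $\theta>0$, the parameter $\theta V$ lies in $\mathcal W_\delta$ and has a nonzero nominal value. Since $V^T\phi(x)=0$, it produces the same trajectory and the same estimate as $W=0$. That estimate cannot converge to both nominal values. ∎

**Remark 4.** Under these hypotheses, the residual nominal error in [7] is not an artifact of its filters or of the IE condition. It affects every deterministic design that tracks constant parameters asymptotically with bounded input.

### D. Convergence of the Total Parameter Estimate

The objective in [7] is ultimate boundedness of $e$ and of $\tilde W=\hat W-W$. The next result decides when both errors can be made to vanish, with $e$ following a prescribed envelope.

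**Theorem 4.** Let Assumptions 1–3 hold, and let the reference be regular.

(i) If $\kappa=0$, then for each $\lambda>0$ there is a randomized controller such that, for every $W\in\mathcal W$, a.s.
$$\|e\|+\|\tilde W\|+\|u-(u_m-y)\|=O(\exp(-\lambda t)).$$

(ii) If $\kappa\ge1$, then for every envelope $\varepsilon$ and every $\delta>0$, no controller tracks at rate $\varepsilon$ on $\mathcal W_\delta$ and achieves $\tilde W\to0$ a.s. for all $W\in\mathcal W_\delta$.

*Proof.* (i) Take $\varepsilon(t)=\exp(-\lambda t)$. All operators in (13) now belong to $\mathcal D_0$ and do not depend on $\vartheta$.

For $l\ge1$, divide $[l,l+1]$ into $\lceil1/\varepsilon_l\rceil$ equal cells, and each cell into $N_D$ equal parts. At the center of part $\alpha$, run the experiment of Lemma 2 for $D_\alpha$ with $\rho=\varepsilon_l^2/(4N_D)$. The windows do not overlap, and $p,v=O(\varepsilon)$.

Choose $M$ in (6) so large that using $\hat y$ changes each output by $O(\varepsilon_l)$. Lemma 1 and (5) then give the bounds on $e$ and $u-(u_m-y)$.

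By (10) and Chebyshev's inequality, each ideal output has error above $\varepsilon_l$ with probability at most $C\varepsilon_l^2$. The probability that this happens anywhere in $[l,l+1]$ is at most $C\varepsilon_l$, which is summable. So a.s. all errors are $O(\varepsilon_l)$.

Insert the outputs of each cell into (13), with $x$ equal to $x_m$ at the center of the cell. Hold the result as $\hat W$ during the next cell. The signals $W$ and $D_\alpha f(t,x_m(t))$ are Lipschitz, so $\tilde W=O(\varepsilon)$ a.s.

(ii) The projector $I-P_{\kappa-1}$ has trace at least $1$. Hence some coordinate vector $w$ satisfies
$$\big\|\big(I-P_{\kappa-1}(x_m(l+\tfrac12))\big)w\big\|^2\ge1/n_w$$
for infinitely many $l$. Select an infinite subset of these integers with zero density and $\sum\varepsilon_l^\kappa<\infty$. On each selected interval $[l,l+1]$, let $\chi$ be a translate of one smooth bump that equals $1$ at the midpoint. Let $\chi=0$ elsewhere.

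Then $\langle V\rangle=0$, but $V\not\to0$. If the claimed controller existed, Lemma 4 would give an event of positive probability on which one estimate satisfies both $\hat W-W^0\to0$ and $\hat W-W^1\to0$. By (c), this forces $V\to0$, a contradiction. ∎

### E. Performance Recovery for Constant Parameters

A feature of [7] is that exponential convergence returns when $\delta_W=0$, provided IE holds. This feature can be kept, without assuming IE and without knowing whether $\delta_W=0$.

**Theorem 5.** Under the hypotheses of Theorem 1, there is a controller that tracks at rate $\varepsilon$, learns the nominal on $\mathcal W$, and has the following further property. If $W$ is constant, then $e=O(\exp(-\lambda t))$, and a.s. $\hat W^*(t)=W^*$ after a finite time.

*Proof.* Choose $q$ so that the partial derivatives of $\phi$ of order at most $q$ span $\mathbb R^{n_w}$ on $X_m$. Approximating them by forward differences gives $c_0>0$ such that
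$$\max_{\zeta\in\{0,\dots,q\}^n}\|\Delta^T\phi(x+h\zeta)\|\ge c_0h^q\|\Delta\|\tag{24}$$
for all $x\in X_m$, all $\Delta\in\mathbb R^{n_w\times n_u}$ and all small $h>0$.

In a first mode, use (5)–(6) with envelope $\exp(-\lambda t)$ and $M=q+1$. Draw the schedule $a_l$ as in Section V-B. When $a_l=1$, draw $t_l$ uniformly from $[l,l+1]$ and $\zeta_l$ uniformly from $\{0,\dots,q\}^n$. Apply a probe supported in $[t_l-\frac12,t_l+\frac12]$, with state and input $O(\exp(-\lambda l))$, such that $p(t_l)=\exp(-\lambda l)\zeta_l$.

By (8), the past of $y$ is determined by measured signals. At each integer time $L$, form the affine set
$$\mathcal A_L=\{\Theta:\ y(t)=\Theta^T\phi(x(t))\text{ for all }t\le L\}.$$
While it is nonempty, report its element $\Theta_L$ of least norm. If it becomes empty, switch permanently to the controller of Theorem 1, restarted with fresh draws and envelope $\varepsilon(L+\cdot)$. After a switch, Theorem 1 gives tracking and learning.

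Now consider the first mode continued forever. By Lemma 1, $u$ is bounded and $e=O(\exp(-\lambda t))=O(\varepsilon)$. We show that a.s. every $\Theta_L\ne W^*$ is eventually excluded.

Condition on the draws with index at most $L$, which determine $\Theta_L$, and suppose that $\Theta_L\ne W^*$. The signal $W$ is bounded and has average $W^*$. So there is $c_1>0$ such that, for infinitely many $l$, the set
$$\{t\in[l,l+1]:\|W(t)-\Theta_L\|\ge c_1\}$$
has measure at least $c_1$.

For each such $l>L+1$, consider the event that $a_l=1$, that $t_l$ lies in this set, and that $\zeta_l$ attains the maximum in (24) for $\Delta=W(t_l)-\Theta_L$, $x=x_m(t_l)$ and $h=\exp(-\lambda l)$. Its probability is at least $c_1/(4(q+1)^n)$. These events are independent along nonadjacent indices, so a.s. infinitely many occur.

When one occurs for large $l$, (7) and (24) give
$$\|y(t_l)-\Theta_L^T\phi(x(t_l))\|\ge c_0c_1h^q-Ch^{q+1}>0.$$
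Thus $\Theta_L\notin\mathcal A_{l+1}$.

If no switch occurs, the decreasing nonempty affine sets $\mathcal A_L$ are eventually constant. Their element of least norm is then never excluded, so a.s. it equals $W^*$. If $W$ is constant, then $W^*\in\mathcal A_L$ for all $L$, and no switch occurs. ∎

## VII. Conclusion

For controllable plants with matched analytic uncertainty and noise-free state measurements, the nominal value of a bounded Lipschitz parameter can be learned exactly while the tracking error vanishes. For regular references that have averages, the envelopes compatible with learning and bounded input are exactly those with $\int_0^\infty\varepsilon^\kappa dt=\infty$. The entire parameter can be recovered exactly when $\kappa=0$. Under the conditions of Theorem 3, deterministic excitation cannot replace random probing. The sharp condition for references that meet the complement of $\Omega$, and the effect of measurement noise, are not settled here.
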